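# TESTING MONOTONICITY OF REGRESSION IN DESIGNED EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

We study tests of the hypothesis that a regression function on $[0,1]^d$ increases in every coordinate, when the $n$ design points may be chosen. No smoothness is assumed, only that the effect of each coordinate is bounded. For fixed $1\le p<2$, we construct a sequential design and a sign test that detect all alternatives at $L_p$-distance of order $\sqrt{d/n}\,\log(ed)$ from the hypothesis. The level is guaranteed for every $n$ and every error distribution. For normal errors and $n\ge d$, the rate is optimal up to a power of $\log(ed)$, even among linear regression functions. For normal errors and fixed $d$, we also show that the minimax rate for experiments with $r$ stages is $\sqrt{L_r(n)/n}$, uniformly in $r$, where $L_r$ is the $r$ times iterated logarithm. The dependence on $d$ comes from an inequality of Efron–Stein type for the distance to monotonicity.

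*Key words and phrases.* Kendall's tau, minimax testing, monotone regression, multistage design, sequential design.

**1. Introduction.** Let a response $Y$ depend on a vector $x\in[0,1]^d$ of factors through

$$\phi(Y)=m(x)+\varepsilon, \tag{1.1}$$

where $\phi$ is strictly increasing, and neither $\phi$ nor the law of the error $\varepsilon$ is known. We wish to test that $m$ is increasing in every coordinate. The factors may be the doses of one or several drugs, or the inputs of a stochastic simulator. In such examples the experimenter decides where the observations are taken, and we ask how much this freedom is worth.

The statistical theory of monotonicity tests has taken the design as given. For $d=1$ and independent covariates, Ghosal, Sen and van der Vaart (2000) introduced a local version of Kendall's tau. They proposed its supremum for detecting deep violations of monotonicity, and the time it spends above a level for detecting widespread ones. Tests that adapt to the smoothness of $m$ were given by Dümbgen and Spokoiny (2001), Dümbgen (2002), Baraud, Huet and Laurent (2005), Akakpo, Balabdaoui and Durot (2014) and Chetverikov (2019). Juditsky and Nemirovski (2002) showed, in the white noise model, that testing monotonicity of a Hölder function in $L_p$-distance is as hard as estimating the function, up to logarithmic factors. Without smoothness, independent uniform covariates permit no uniformly consistent test when the error law is unknown. Indeed, a function with independent random values on many more than $n^2$ equal intervals cannot be told from additional noise. Choosing the design does not improve the rate for estimating a Hölder function [Castro, Willett and Nowak (2005)].

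In computer science, monotonicity is tested from exact evaluations at chosen points; see Dodis et al. (1999), Ergün et al. (2000), Berman, Raskhodnikova and Yaroslavtsev (2014) and Ferreira Pinto (2024). For $d=1$, an order of $1/\rho$ evaluations, chosen in advance, detect a bounded function at $L_1$-distance $\rho$. Measuring each of these values to accuracy $\rho$ in noise would take about $\rho^{-3}$ observations, which corresponds to the rate $n^{-1/3}$. We know of no earlier minimax theory for noisy responses at chosen points.

We assume only that changing one coordinate changes $m$ by at most one. For fixed $1\le p<2$ we prove the following.

1. A sequential test that uses only signs of differences of responses detects $L_p$-distances of order $\sqrt{d/n}\,\log(ed)$. This holds for every error law, which enters only through a constant.
2. For normal errors and $n\ge d$, no design improves on the order $\sqrt{d/n}\,\log^{-3/2}(ed)$, even if $m$ is known to be linear. Up to powers of $\log(ed)$, an arbitrary function is therefore no harder to test than a linear one.
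3. For normal errors and fixed $d$, the optimal rate is $\sqrt{(\log n)/n}$ with one stage, $\sqrt{(\log\log n)/n}$ with two stages, and so on down to $n^{-1/2}$.

For $p=2$ our upper bound contains a factor $\log n$. We do not determine the exact power of $\log(ed)$. The numerical constants are chosen for ease of proof and are too large for direct use.

Several ingredients are borrowed. Comparing a point with partners at geometrically decreasing distances is an idea of Ergün et al. (2000). Reduction to lines and the division of effort between violations of different sizes are standard in property testing; see Dodis et al. (1999) and Berman, Raskhodnikova and Yaroslavtsev (2014). Iterated logarithms arise in the multistage selection of a best population, and our screening step resembles that of Agarwal et al. (2017).

Section 2 describes the design and the test, and Section 3 bounds the power. The dependence on the dimension is treated in Section 4 and the dependence on the number of stages in Section 5. Section 6 contains the proofs of the lemmas. Two general inequalities are proved in the Appendix.

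**2. The design and the test.** Let $\mathcal M$ be the class of Borel functions on $[0,1]^d$ that are increasing, in the weak sense, in each coordinate. We test $H_0:m\in\mathcal M$, and measure departures by

$$D_p(m)=\inf_{h\in\mathcal M}\|m-h\|_p ,$$

where the norm refers to Lebesgue measure. A *line* is always parallel to a coordinate axis, and $m_L$ is the restriction of $m$ to the line $L$, viewed as a function on $[0,1]$. Let $\mathcal F$ be the class of Borel functions whose oscillation on every line is at most one.

The observations satisfy $\phi(Y_t)=m(X_t)+\varepsilon_t$ with i.i.d. errors. In a *sequential design*, $X_t$ is a function of the earlier observations and of an independent randomization. In an *$r$-stage design*, the observations come in at most $r$ batches, and the size and points of a batch are functions of the earlier batches and of the randomization. The total number of observations is at most $n$. Throughout, $n\ge3$, and $c,C$ denote positive constants that are absolute unless stated otherwise.

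A *comparison* at a pair $x\le y$ on a line consists of taking a fresh response at each point and recording

$$\xi=\operatorname{sign}(Y_x-Y_y).$$

This is the summand of Kendall's tau, with discordance counted as positive. Its mean is $\tau=\Gamma(m(x)-m(y))$, where $\Gamma(u)=E\operatorname{sign}(u+\varepsilon_1-\varepsilon_2)$ is odd and increasing. Thus $\tau\le0$ under $H_0$.

Put $\kappa=P(|\varepsilon_1-\varepsilon_2|\le1)/5$, which is positive for every error law. For $m\in\mathcal F$,

$$\tau\text{ has the sign of }m(x)-m(y),\qquad |\tau|\ge\kappa|m(x)-m(y)|. \tag{2.1}$$

To verify this, let $0<u\le1$ and $q_i=P(iu\le\varepsilon<(i+1)u)$. Then $\Gamma(u)\ge P(|\varepsilon_1-\varepsilon_2|<u)\ge\sum q_i^2$, whereas

$$5\kappa\le\sum_{|i-j|\le\lceil1/u\rceil}q_iq_j\le\frac5u\sum q_i^2 .$$

Fix a level $\alpha\in(0,1)$ and an exponent $p\in(1,2]$, and set

$$A=1152+32\log\frac1\alpha,\qquad \Lambda=\min\Big\{\frac1{2-p},\,\log n\Big\},\qquad \gamma_0=8\Lambda\sqrt{A/n}. \tag{2.2}$$

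For an integer $k\ge0$ with $2^k\gamma_0\le1$, a *probe of order $k$* has the parameters

$$\gamma=2^k\gamma_0,\qquad b=k+1,\qquad \ell=\lceil Ab/\gamma^2\rceil,\qquad J=\lceil7b+\log_2(1/\gamma)\rceil .$$

It consists of three steps.

(i) *List.* Draw a point $x\in[0,1]^d$ and a direction $i$, independently and uniformly. For $j=0,\dots,J-1$, independently, obtain $y_j$ from $x$ by replacing $x_i$ with a uniform point of $[x_i-2^{-j},x_i+2^{-j}]\cap[0,1]$. List the pairs $\{x,y_j\}$ in the order of $j$.

(ii) *Search.* Start at the first pair. Compare the current pair repeatedly, and move to the next pair as soon as the sum of $\xi-\gamma$ over the comparisons at the current pair is at most $-1/\gamma$. Stop after $\ell$ comparisons in all. If the list runs out earlier, the probe ends without a signal.

(iii) *Confirmation.* Select one of the $\ell$ comparisons uniformly, and make $\ell$ new comparisons at the same pair. The probe *signals* if their average is at least $\gamma/4$.

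The test runs $M_k=\lceil2^{pk}\rceil$ independent probes of each order $k$ with $2^k\gamma_0\le 1$. It rejects $H_0$ if some probe signals.

Probes of low order are few and long, and look for shallow, widespread violations. Probes of high order are many and short, and look for deep, rare ones. Within a probe, $2^{-j}$ plays the role of a bandwidth. The search passes quickly over the bandwidths at which $m$ clearly increases.

**3. Power of the sequential test.** The following bound holds for all $n\ge 3$ and all $d$.

THEOREM 3.1. *Let $1<p\le2$. For every strictly increasing $\phi$ and every error law, the test uses at most $n$ observations and has level $\alpha$ on $\mathcal M$. For every $m\in\mathcal F$,*

$$P_m(H_0\text{ is accepted})\le\exp\bigg\{1-\frac cd\Big(\frac{\kappa\sqrt n\,D_p(m)}{\Lambda}\Big)^p\bigg\}, \tag{3.1}$$

*where $c$ depends only on $\alpha$.*

Call the list of a probe *good* if it contains a pair with $\tau\ge2\gamma$ such that, for every integer $s\ge0$, at most $8(b+s)$ of the preceding pairs have $|\tau|\le2^s\gamma$. The proof has three parts:

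1. a good list produces a signal with probability bounded away from zero;
2. if good lists on a line are rare, then $m$ is nearly increasing on that line;
3. a function that is nearly increasing on most lines is close to $\mathcal M$.

The third part is Theorem A.1. The first two are the following lemmas, which are proved in Section 6.

LEMMA 3.1. *Given a good list, a probe signals with probability at least $2/5$.*

Write $\Delta_k=2^{k+1}\gamma_0/\kappa$. Let $w_k(L)$ be the probability that a list of order $k$ is good, given that it lies on the line $L$.

LEMMA 3.2. *Let $m\in\mathcal F$ and $\Delta_k\le1$. For every line $L$ there is a Borel set $S_k\subset[0,1]$ of measure $|S_k|\le16w_k(L)+11\cdot8^{-k-1}$ such that*

$$m_L(x)\le m_L(y)+3\Delta_k\qquad\text{for all }x<y\text{ outside }S_k. \tag{3.2}$$

PROOF OF THEOREM 3.1. A probe uses at most $4\ell\le8Ab/\gamma^2$ observations, and only orders $k\le\frac12\log_2n$ occur. The total is therefore at most

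$$16A\gamma_0^{-2}\sum_{0\le k\le\frac12\log_2n}(k+1)2^{-(2-p)k}\le64A\Lambda^2\gamma_0^{-2}=n .$$

Under $H_0$, Hoeffding's inequality bounds the probability of a signal by $e^{-\ell\gamma^2/32}$. Hence the level is at most $\sum_k4^ke^{-A(k+1)/32}\le\alpha$.

Let $m\in\mathcal F$ and fix a line $L$. Put $S_k=\varnothing$ when $\Delta_k>1$, so that (3.2) holds for all $k$. Let $k(x)$ be the least $k\ge0$ such that $x\notin S_{k'}$ for all $k'\ge k$, and put $e(x)=3\Delta_{k(x)}$. Applying (3.2) with $k=\max\{k(x),k(y)\}$ gives

$$m_L(x)-e(x)\le m_L(y)+e(y),\qquad x\le y.$$

The increasing function $h(y)=\sup_{x\le y}\{m_L(x)-e(x)\}$ therefore satisfies $|m_L-h|\le e$. If $k(x)\ge1$, then $x\in S_{k(x)-1}$. Consequently

$$D_p(m_L)^p\le(3\Delta_0)^p+\sum_k(6\Delta_k)^p|S_k|\le C\Delta_0^p\Big(1+\sum_kM_kw_k(L)\Big).$$

Average over the random line of step (i), and let $w_k=Ew_k(L)$. Theorem A.1 yields

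$$D_p(m)^p\le Cd\,\Delta_0^p\Big(1+\sum_kM_kw_k\Big).$$

The probes are independent, and by Lemma 3.1 a probe of order $k$ signals with probability at least $w_k/3$. Thus

$$P_m(H_0\text{ is accepted})\le\exp\Big(-\frac13\sum_kM_kw_k\Big)\le\exp\bigg\{1-\frac cd\Big(\frac{\kappa D_p(m)}{\gamma_0}\Big)^p\bigg\}. \tag{3.3}$$

Inserting (2.2) gives (3.1). □

REMARK 3.1. The level is preserved whenever the responses are independent draws from laws that are stochastically increasing in $x$. The power bound uses the model only through (2.1). It therefore also holds, with $\xi=Y_x-Y_y$ and $\kappa=1$, for arbitrary $[0,1]$-valued responses with mean $m(x)$, including binary ones.

**4. Rate of separation and the dimension.** From now on $0<\alpha\le1/10$, $\phi$ is the identity and the errors are standard normal. Let $\rho_p(n,d,r)$ be the infimum of all $\rho$ for which some $r$-stage design and test have error probabilities at most $\alpha$ both on $\mathcal M\cap\mathcal F$ and on $\{m\in\mathcal F:D_p(m)\ge\rho\}$. We write $r=\infty$ for sequential designs.

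THEOREM 4.1. *Let $1\le p<2$ and $n\ge d$. Then*

$$\frac{c}{\log^{3/2}(ed)}\sqrt{\frac dn}\le\rho_p(n,d,\infty)\le C\log(ed)\sqrt{\frac dn},$$

*where $C$ depends only on $p$ and $\alpha$. The lower bound holds already for linear $m$. For $p=2$ the same bounds hold, with $\log n$ in place of $\log(ed)$ on the right.*

PROOF. For $p=2$ the upper bound is Theorem 3.1. For $p<2$, apply that theorem with the exponent

$$p'=\max\Big\{p,\;2-\frac1{2\log(ed)}\Big\}, \tag{4.1}$$

and note that $D_{p'}\ge D_p$ and $d^{1/p'}\le2\sqrt d$.

For the lower bound it suffices to treat $p=1$. We use a lemma of Juditsky and Nemirovski (2002), as stated, up to reflection, in Blanchard, Carpentier and Gutzeit [(2018), Section 6.2.3]. For every integer $K\ge1$ and $\beta>0$, with $a=\beta/(4K^2)$, there are probability measures $\pi_0$ on $[0,\beta]$ and $\pi_1$ on $[0,\beta]\cup\{-a\}$ whose first $K$ moments agree and which satisfy $\pi_1\{-a\}\ge1/2$.

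Take $\beta=\frac12\sqrt{\log(ed)/n}$ and $K=\lceil C_0\log(ed)\rceil$, with $C_0\ge1$ to be chosen. Let $m(x)=\sum\theta_ix_i$, where the $\theta_i$ are i.i.d. from $\pi_0$ or from $\pi_1$. In both cases $m\in\mathcal F$, and in the first case $m\in\mathcal M$.

We pass from the first prior to the second one coefficient at a time. Given the other coefficients, the data are equivalent to $\theta_iX_{t,i}+\varepsilon_t$, with predictable weights $X_{t,i}\in[0,1]$. Append one observation with weight $(n-\sum_tX_{t,i}^2)^{1/2}$. The likelihood ratio with respect to $\theta_i=0$ then has the form $\exp(\theta_iS-n\theta_i^2/2)$. Hence $S$ is sufficient and $S/\sqrt n\sim N(\sqrt n\,\theta_i,1)$.

By the Cauchy–Schwarz inequality and the Hermite expansion of the normal likelihood ratio, the squared $L_1$-distance between the two mixtures of this law is at most

$$\sum_{j>K}\frac{n^j}{j!}\Big(\int\theta^j\,d(\pi_0-\pi_1)\Big)^2\le4\sum_{j>K}\frac{(K/4)^j}{j!}\le9(e/4)^K .$$

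Add the $d$ distances. If $C_0$ is large, the two laws of the data are within total variation distance $1/10$, for every design.

Under the second prior, the set $I=\{i:\theta_i=-a\}$ has at least $d/4$ elements with probability at least $1/3$. The function $v(x)=\operatorname{sign}\sum_{i\in I}(x_i-\frac12)$ is increasing and has mean zero. Increasing functions of independent variables are nonnegatively correlated, so $\int hv\ge0$ for $h\in\mathcal M$. Therefore

$$\|m-h\|_1\ge\int(h-m)v\ge a\int\Big|\sum_{i\in I}(x_i-\tfrac12)\Big|\,dx\ge ca\sqrt{|I|}.$$

A test with separation $ca\sqrt d/2$ would reject with probability at most $1/10$ under the first prior and at least $3/10$ under the second. This contradicts the bound on the total variation distance. □

**5. Designs with a limited number of stages.** Define $L_0(n)=n$ and $L_r(n)=\max\{1,\log L_{r-1}(n)\}$.

THEOREM 5.1. *Let $1\le p<2$. For all $n\ge3$, $d\ge1$ and $r\ge1$,*

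$$c\sqrt{\frac{L_r(n)}n}\le\rho_p(n,d,r)\le C\log^{3/2}(ed)\sqrt{\frac{d\,L_r(n)}n},$$

*where $C$ depends only on $p$ and $\alpha$. The upper bound is attained by a sign test that has level $\alpha$ for every $\phi$ and every error law. For a general error law its separation is bounded in the same way, with $C/\kappa$ in place of $C$.*

For fixed $d$, the rate $n^{-1/2}$ is thus attainable with $r_n$ stages if and only if $L_{r_n}(n)$ is bounded.

PROOF OF THE UPPER BOUND. We use the probes of Section 2 with the exponent $p'$ of (4.1), and with a value $\gamma_0\ge n^{-1/2}$ to be chosen. All probes run in parallel, and each spends at most $r-1$ stages on shortening its list.

Suppose that a list has at most $J$ pairs, where $J>400b$. A *screening* compares every pair $\lceil(\gamma J)^{-2}\rceil$ times and deletes the pairs whose average is below $-\gamma J^2$. Of the others it keeps the first

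$$J'=\lceil25(b+\log J)\rceil .$$

Replace $J$ by $J'$, and repeat until $J\le400b$ or $r-1$ screenings have been made. In the last stage, compare each remaining pair $2\ell$ times. Then carry out steps (ii) and (iii) on the stored outcomes, using the first $\ell$ at each pair for the search and the other $\ell$ for the confirmation. The bound on the level is unchanged.

We first count the comparisons. Since $J'\le J/2$, the screenings together use at most $\sum\{J+1/(\gamma^2J)\}\le\ell$ comparisons. Initially $J\le400(b+L_1(n))$. If $J\le400(b+L)$ with $L\ge1$, then

$$J'\le50b+151+25\log L\le400(b+\max\{1,\log L\}).$$

The final list therefore has at most $400(b+L_r(n))$ pairs. The total number of observations is at most

$$CA\gamma_0^{-2}L_r(n)\sum_k(k+1)^22^{-(2-p')k}\le\frac{C'AL_r(n)}{\gamma_0^2(2-p')^3}.$$

Choose $\gamma_0$ so that the right side equals $n$.

Next suppose that the list is good. The defining property then holds for the first pair with $\tau\ge2\gamma$. By Hoeffding's inequality, outside an event of probability $Je^{-J^2/2}$, a screening does not delete this pair and deletes all pairs with $\tau<-2\gamma J^2$. Its undeleted predecessors then have $|\tau|\le2\gamma J^2$, so there are at most $8(b+2+2\log_2J)<J'$ of them. Hence the pair is kept, and the shortened list is good.

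The exceptional probabilities add up to less than $1/10$. By Lemma 3.1, a probe whose initial list is good signals with probability at least $1/3$. Thus (3.3) remains valid with exponent $p'$, and the upper bound follows. □

For the lower bound we construct random functions with $r$ nested unknown bandwidths, such that each stage can uncover only one of them.

Let $K\ge10$ be a large absolute constant and let $Q\ge1$. Define

$$N_0=4,\qquad J_1=\lceil KQ\rceil,\qquad N_s=2N_{s-1}^{J_s},\qquad J_{s+1}=N_s^{18}\qquad(s\ge1).$$

The $N_s$ are powers of two, and $Q\le J_1\le N_1$. We define random step functions $f_s:[0,1)\to\{0,\dots,N_s-1\}$ recursively. Each $f_s$ is constant on the $N_s$ equal subintervals of $[0,1)$.

The function $f_0$ is constant on each half of $[0,1)$. Under the *null prior* its two values are $(0,1)$ or $(2,3)$, with equal probabilities. Under the *alternative prior* they are $(0,3)$ or $(2,1)$, with equal probabilities. Each half, taken alone, has the same law under both priors.

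For $s\ge1$, the function $f_s$ is of one of two types.

- With probability $1/N_{s-1}$ it is *flat*, that is, equal to a constant drawn uniformly from $\{0,\dots,N_s-1\}$.
- Otherwise, draw a *scale* $j$ uniformly from $\{0,\dots,J_s-1\}$ and, independently, $U$ uniformly from $\{0,\dots,N_s/2-1\}$. Divide $[0,1)$ into $N_{s-1}^j$ equal intervals, numbered $q=0,1,\dots$ from the left. On the $q$th interval, let $f_s$ equal $U+qN_{s-1}$ plus an independent copy of $f_{s-1}$, with its argument rescaled to that interval.

Put $\delta=\sqrt{Q/n}$ and $m(x)=\delta f_r(x_1)$, extended to $x_1=1$ by continuity.

LEMMA 5.1. *If $\delta\le1$, then for every $r$-stage design the laws of the data under the two priors are within total variation distance $C/\sqrt K$.*

PROOF OF THE LOWER BOUND. It suffices to treat $p=1$. Under any design, the functions $0$ and $-x_1/\sqrt n$ give laws with Kullback–Leibler divergence at most $1/2$. Hence $\rho_1\ge1/(4\sqrt n)$.

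Fix $K$ so that the bound of Lemma 5.1 is at most $1/20$, and take $Q=L_r(n)/(100K)$. If $Q<1$, the preceding bound suffices. Let therefore $Q\ge1$, so that $L_s(n)=\log L_{s-1}(n)$ for $1\le s\le r$. We have

$$20\log N_1\le100KQ=L_r(n),\qquad 20\log N_s\le N_{s-1}^{20}\quad(s\ge2).$$

By induction $N_s^{20}\le L_{r-s}(n)$ for $1\le s\le r$. In particular $QN_r^2\le n$, so that $\delta N_r\le1$ and $m\in\mathcal F$.

Under the null prior, $m$ is increasing. Under the alternative prior, let $T$ be the total length of the intervals that carry a copy of $f_0$ with values $(2,1)$. Then $D_1(m)\ge\delta T/2$ and

$$ET=\frac12\prod_{s=1}^r\Big(1-\frac1{N_{s-1}}\Big)\ge\frac14 .$$

Since $T\le1$, it follows that $P(T\ge1/20)\ge1/5$. A test with separation $\delta/40$ would reject with probability at most $0.1$ under the null prior and at least $0.18$ under the alternative prior. This contradicts Lemma 5.1. □

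**6. Proofs of the lemmas.**

PROOF OF LEMMA 3.1. Attach an independent infinite sequence of comparisons to each pair. Let $\tau_j$ be their mean at pair $j$, and let $T_j$ be the first time at which the partial sum of $\xi-\gamma$ is at most $-1/\gamma$. Let $j^*$ be the pair in the definition of a good list.

At $j^*$, Hoeffding's lemma gives $Ee^{-2\gamma(\xi-\gamma)}\le1$. By the maximal inequality for nonnegative supermartingales, $P(T_{j^*}<\infty)\le e^{-2}$.

A partial sum stopped at $T_j$ is never below $-3/\gamma$. If $\tau_j<\gamma/2$, Wald's identity therefore gives

$$ET_j\le\frac3{\gamma(\gamma-\tau_j)}\le\frac9{\gamma(\gamma+|\tau_j|)} .$$

Group the pairs $j<j^*$ by the least $s\ge0$ with $|\tau_j|\le2^s\gamma$. Then

$$\sum_{j<j^*:\ \tau_j<\gamma/2}ET_j\le\frac9{\gamma^2}\sum_{s\ge0}2^{1-s}\,8(b+s)\le\frac{576\,b}{\gamma^2}\le\frac\ell2 .$$

The event $\{T_{j^*}=\infty\}$ is independent of these $T_j$, and on it the search never passes $j^*$. Given this event, step (iii) therefore selects a pair with $\tau\ge\gamma/2$ with probability at least $1/2$. Such a pair produces a signal with probability at least $1-e^{-\ell\gamma^2/32}\ge1-e^{-36}$. The product of the three probabilities exceeds $2/5$. □

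PROOF OF LEMMA 3.2. Write $f=m_L$, $\Delta=\Delta_k=2\gamma/\kappa$ and $\eta=8^{-b}$. Call a pair $x<y$ *violating* if $f(x)-f(y)>\Delta$. By (2.1), a violating pair has $\tau\ge2\gamma$, and a pair with $|\tau|\le2^s\gamma$ has $|f(x)-f(y)|\le2^s\Delta$.

Divide $[0,1]$ into the bands $B_q=\{q\Delta\le f<(q+1)\Delta\}$, of which at most $3/\Delta$ are nonempty. Put

$$\mu_q=|B_q|,\qquad \mu_{q,s}=\sum_{|q'-q|\le2^s}\mu_{q'} .$$

Call $B_q$ *regular* if $\mu_q\ge\eta\Delta$ and $\mu_{q,s}\le4^s\mu_q/\eta$ for all $s\ge0$. Since $\sum_q\mu_{q,s}\le3\cdot2^s$, the other bands have total measure at most $3\eta+\sum_s3\eta2^{-s}=9\eta$.

Call a point $x$ of a regular band $B_q$ a *witness* if it is an endpoint of an interval in $[0,1]$ of length $\lambda\ge\eta\mu_q$, at least half of which consists of points that form a violating pair with $x$. We claim that a list based at a witness is good with probability at least $1/16$.

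Choose $j^*$ with $2^{-j^*-1}<\lambda\le2^{-j^*}$. Then $2^{j^*}\le1/(\eta\mu_q)\le1/(\eta^2\gamma)$, so $j^*<J$. The density of $y_j$ lies between $2^{j-1}$ and $2^j$ on its support. Hence pair $j^*$ is violating with probability at least $1/8$, and

$$P\big(|f(y_j)-f(x)|\le2^s\Delta\big)\le2^j\mu_{q,s}\le2^{\,j-j^*+2s+6b}.$$

The sum of these bounds over $s\ge0$ and $j\le j^*-6b-3s-3$ is at most $1/2$. Thus, with probability at least $1/2$ and independently of $y_{j^*}$, for every $s$ at most $6b+3s+2\le8(b+s)$ of the pairs before $j^*$ have $|\tau|\le2^s\gamma$. This proves the claim.

Let $W$ be the Borel set of base points at which the list is good with probability at least $1/16$. It contains all witnesses, and $|W|\le16w_k(L)$. Let $S_k$ consist of $W$, the irregular bands, and those points of a regular band $B_q$ that have at most measure $\eta\mu_q$ of $B_q\setminus W$ on their left or on their right. Then $|S_k|\le|W|+11\eta$.

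Suppose that $x<y$ lie outside $S_k$ and that $f(x)>f(y)+3\Delta$. Their bands $B_q$ and $B_{q'}$ are regular, and $q\ge q'+3$. There are points $x'\in B_q\setminus W$ and $y'\in B_{q'}\setminus W$ with

$$x'<x-\eta\mu_q,\qquad y'>y+\eta\mu_{q'} .$$

Since $f(x')-f(y')>2\Delta$, every point of $(x',y')$ forms a violating pair with $x'$ or with $y'$. One of $x'$ and $y'$ is then a witness, which is a contradiction. □

PROOF OF LEMMA 5.1. We may assume that $d=1$ and that exactly $n$ observations are taken. By conditioning on the randomization, we may also assume that the design is a function of the responses. Probabilities and expectations refer to the null prior.

Call an interval that carries a copy of $f_s$ an *$s$-block*, and call its $N_s$ equal subintervals its *pixels*. All these intervals are dyadic. Let $\mathcal O_s$ be the $\sigma$-field generated by the random choices at the levels above $s$. Given $\mathcal O_s$, the $s$-blocks are known and $m$ is known outside them. On the blocks, $m/\delta$ equals known constants plus independent copies of $f_s$.

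For $1\le s\le r$, let $\mathcal G_s$ be generated by $\mathcal O_s$ and the data of the first $r-s$ stages. The design points of the first $r-s+1$ stages are $\mathcal G_s$-measurable.

*Step 1: hidden blocks.* Given $\mathcal G_s$, the copies of $f_s$ remain independent. The likelihood of one copy is a product $\prod_i\mathcal L_i(f_s(i))$ over its pixels. Let $z_i$ be the oscillation of $\log\mathcal L_i$ on $\{0,\dots,N_s-1\}$. If pixel $i$ has received $n_i$ observations in the first $r-s$ stages, with errors summing to $S_i$, then

$$z_i\le\delta N_s|S_i|+n_i\delta^2N_s^2 . \tag{6.1}$$

Call the block *hidden* if $\sum_{i\ne i_0}z_i\le1$ for some pixel $i_0$. This property is $\mathcal G_s$-measurable.

For each value $v$, the prior probability that the block has scale $j$ and $f_s(i_0)=v$ is at most $2/(J_sN_s)$, because of the shift $U$. The prior probability that the block is flat with value $v$ is $1/(N_{s-1}N_s)$. In a hidden block, the likelihood of the remaining pixels varies by a factor of at most $e$. Multiplying the two prior probabilities by $\mathcal L_{i_0}(v)$, summing over $v$ and taking the ratio, we obtain for a hidden block

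$$P(\text{the block has scale }j\mid\mathcal G_s)\le\frac{6N_{s-1}}{J_s}. \tag{6.2}$$

*Step 2: the $1$-blocks are hidden before the last stage.* Let $E_s$ be the event that all $s$-blocks are hidden. The event $E_r$ is certain. Put $\theta_s=N_s^{-16}$, and call an interval *$s$-heavy* if it receives more than $\theta_sn$ observations in the first $r-s$ stages. Let $F_s$ be the event that some $s$-block contains two disjoint $s$-heavy dyadic intervals that are unions of pixels. The event $F_r$ is empty.

Let $1\le s<r$. Call a dyadic interval a *fork* if both its halves are $s$-heavy. Any $k\ge1$ forks give rise to at least $k+1$ disjoint heavy intervals, so there are at most $1/\theta_s$ forks. They are $\mathcal G_{s+1}$-measurable.

On $F_s$, some fork $I$ lies in an $s$-block and is longer than a pixel. If the $(s+1)$-block containing $I$ has length $\lambda$, its scale $j$ must then satisfy $\lambda N_s^{-j-1}<|I|\le\lambda N_s^{-j}$. This determines $j$. By (6.2),

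$$P(F_s\cap E_{s+1})\le\frac{6N_s}{\theta_sJ_{s+1}}=\frac6{N_s}.$$

Outside $F_s$, each $s$-block has at most one heavy pixel. Apply Lemma A.1 conditionally on $\mathcal O_s$, with the pixels as bins and $\theta=\theta_s$. By (6.1), in every block the sum of $z_i$ over the pixels that are not heavy is at most $\delta N_s^2Z+\theta_sQN_s^3$. Since $Q\le N_s$, this variable has mean at most $C/N_s$. Markov's inequality now gives

$$P(E_s^c\cup F_s)\le P(E_{s+1}^c)+C/N_s .$$

Summing over $s$, we find

$$P(E_1^c\cup F_1)\le C/N_1\le C/J_1 . \tag{6.3}$$

*Step 3: the design of the last stage.* For a dyadic interval $I$, let $u_I\le u_I'$ be $\delta^2$ times the numbers of last-stage observations in its two halves. Put

$$\psi_I=(1-e^{-u_I})(1-e^{-u_I'}).$$

With $g(u)=u-1+e^{-u}\in[0,u]$, we have $\psi_I=g(u_I+u_I')-g(u_I)-g(u_I')$. The sum of $\psi_I$ over all dyadic intervals therefore telescopes, and is at most $n\delta^2=Q$.

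Let $\Sigma$ be the sum of $\psi_I$ over the $0$-blocks. A given interval is a $0$-block for at most one scale of the $1$-block containing it, and the $\psi_I$ are $\mathcal G_1$-measurable. By (6.2) and (6.3),

$$E\Sigma\le CQ/J_1\le C/K . \tag{6.4}$$

Now add $\mathcal O_0$ to the data. It has the same law under both priors, and adding it cannot decrease the total variation distance. Cancel the last stage if $\Sigma>1/4$. This decreases the distance by at most $P(\Sigma>1/4)\le C/K$. If the last stage is not cancelled, then $u_I\le1$ for every $0$-block. We order its observations so that, in each $0$-block, the half with more last-stage observations is observed first.

*Step 4: the divergence.* Suppose that observation $t$ falls in one half of a $0$-block. We call the other half its *sibling*. Let $\zeta_t$ be the log likelihood ratio of the high against the low value of the sibling, based on the earlier observations there. For observations outside the $0$-blocks put $\zeta_t=0$.

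The posterior log odds of the high value in the observed half equal that half's own log likelihood ratio, plus $\zeta_t$ under the null prior and minus $\zeta_t$ under the alternative prior. The two posterior probabilities therefore differ by at most $\min\{1,|\zeta_t|\}$. Both predictive laws are mixtures of the same two normal laws, whose means are $2\delta$ apart. By convexity of $x\mapsto1/x$, their $\chi^2$-divergence is at most $(e^{4\delta^2}-1)\min\{1,\zeta_t^2\}$. By the chain rule, the Kullback–Leibler divergence of the null law from the alternative law is at most

$$C\delta^2\sum_tE\min\{1,\zeta_t^2\}. \tag{6.5}$$

Write $\zeta_t=\zeta_t'+\zeta_t''$, where $\zeta_t'$ comes from the first $r-1$ stages and $\zeta_t''$ from the last stage. A group of $k$ observations with error sum $S$ contributes at most $2\delta|S|+2k\delta^2$ in absolute value.

Consider $\zeta_t'$. Apply Lemma A.1 with the halves of the $0$-blocks as bins and $\theta=\theta_1$. If the sibling is not $1$-heavy, then $|\zeta_t'|\le2\delta Z+2\theta_1Q$, and this bound has second moment at most $C/N_1$.

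To bound the probability of a heavy sibling, note that $X_t$, $E_1$ and $F_1$ are $\mathcal G_1$-measurable. The siblings of $X_t$ that correspond to the different scales of its $1$-block are disjoint dyadic unions of pixels. Outside $F_1$, at most one of them is $1$-heavy. By (6.2) and (6.3), the actual sibling is $1$-heavy with probability at most $C/J_1$. Thus

$$\delta^2\sum_tE\min\{1,(\zeta_t')^2\}\le CQ/J_1\le C/K .$$

Consider $\zeta_t''$ in a $0$-block $I$. It vanishes except for the $u_I/\delta^2$ last-stage observations in the half that is observed second. The last stage is fixed before its errors are drawn. For these observations, therefore, the conditional mean of $\min\{1,(\zeta_t'')^2\}$, given $m$ and the earlier stages, is at most $C\min\{1,u_I'\}$. Since $u_I\le1$, we have $u_I\min\{1,u_I'\}\le3\psi_I$. By (6.4),

$$\delta^2\sum_tE\min\{1,(\zeta_t'')^2\}\le CE\Sigma\le C/K .$$

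Hence (6.5) is at most $C/K$, and Pinsker's inequality completes the proof. □

## APPENDIX

The first result bounds the distance to monotonicity by the distances along lines. Let $L_i(x)$ be the line through $x$ in direction $i$.

THEOREM A.1. *For every bounded Borel function $m$ on $[0,1]^d$ and $1<p\le2$,*

$$D_p(m)^p\le2^{2-p}\sum_{i=1}^d\int D_p\big(m_{L_i(x)}\big)^p\,dx .$$

For $p=2$, replacing increasing functions by constants gives the inequality of Efron and Stein (1981). Reductions to lines for the Hamming and $L_1$-distances are due to Dodis et al. (1999) and Berman, Raskhodnikova and Yaroslavtsev (2014). Ferreira Pinto (2024) bounded $D_2(m)^2$ by a multiple of $\int|(\nabla m)_-|^2$ through optimal transport. His strategy of correcting one coordinate at a time and then arguing by duality suggested the proof below.

PROOF. Both $D_p(m)$ and $\{\int D_p(m_{L_i(x)})^p\,dx\}^{1/p}$ are 1-Lipschitz in $m$ for the $L_p$-norm. We may therefore assume that $m$ is constant on the cells of a regular grid. Averaging over cells preserves monotonicity and does not increase the distance to $m$, so it is enough to work on the finite grid.

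Let $\Pi_i$ apply least squares isotonic regression to every line in direction $i$. We use two standard facts; see Robertson, Wright and Dykstra [(1988), Chapter 1].

- Isotonic regression preserves pointwise order. Hence $\Pi_i$ preserves monotonicity in the other directions.
- On each maximal interval where the fit is constant, the residuals have sum zero and nonnegative initial partial sums. Their inner product with any sequence that increases on this interval is therefore nonpositive.

Put $m_0=m$ and $m_i=\Pi_im_{i-1}$. By the first fact, $m_d\in\mathcal M$.

Let $\Psi(u)=|u|^p$. Since $\Psi$ is convex and $|\Psi'(u)-\Psi'(v)|\le p2^{2-p}|u-v|^{p-1}$,

$$0\le\Psi(a+u)-\Psi(a)-\Psi'(a)u\le2^{2-p}|u|^p .$$

Let $h_i$ be any function that increases in direction $i$, and take $a=h_i-m_i$. Use the upper inequality with $u=m-h_i$, and the lower one with $u=m-h_i-(m_{i-1}-m_i)$. Subtraction gives

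$$|m-m_i|^p-|m-m_{i-1}|^p\le2^{2-p}|m-h_i|^p+\Psi'(h_i-m_i)\,(m_{i-1}-m_i).$$

On an interval in direction $i$ where $m_i$ is constant, $\Psi'(h_i-m_i)$ is increasing. By the second fact, the last term has nonpositive average over the grid. Averaging and summing over $i$, we obtain

$$\|m-m_d\|_p^p\le2^{2-p}\sum_{i=1}^d\|m-h_i\|_p^p .$$

It remains to choose $h_i$ optimally on each line. □

The second result shows that an adaptive design cannot collect a large error sum in a bin with few observations, however many bins it tries.

LEMMA A.1. *Let $n$ independent standard normal variables be drawn in succession. Before it is drawn, each is assigned to at most one of a collection of bins, by a rule that may depend on the past. Let $Z$ be the largest absolute value of the sum of the first $k$ variables in a bin, over all bins and all $k\le\theta n$. Then $(EZ^4)^{1/4}\le C\theta^{1/4}\sqrt n$.*

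PROOF. For $i\ge0$, let the $i$th segment of a bin consist of its variables numbered $2^i,\dots,2^{i+1}-1$. At most $n2^{-i}$ bins start an $i$th segment. We may generate the variables from $\lfloor n2^{-i}\rfloor$ independent normal sequences of length $2^i$ for each $i$, handing out a new sequence whenever a bin starts its $i$th segment.

By Doob's inequality, the largest absolute partial sum of one such sequence has fourth moment at most $C4^i$. The maximum $Z_i$ over all sequences of length $2^i$ therefore satisfies $EZ_i^4\le Cn2^i$. Since $Z\le\sum_{i:\,2^i\le\theta n}Z_i$, Minkowski's inequality gives the result. □
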